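\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Instance-Optimal Mean Estimation With Auxiliary Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scarce samples from a target distribution are often combined with samples from an auxiliary distribution at Wasserstein-2 distance at most $\eps$. The best linear combination sees only the first two moments of the auxiliary data. This paper studies what arbitrary estimators can achieve, for each auxiliary distribution separately. For a scalar statistic in any dimension, we show that the minimax mean square error (MSE) is a trade-off between a variance and a Dirichlet energy, up to universal constants and the error incurred with paired data. This holds at finite sample size and needs no regularity of the distributions. We then construct one estimator that is optimal for all auxiliary distributions at once. With $O(N\log^2N)$ auxiliary samples, it matches an oracle that knows the auxiliary distribution to within the nearest-neighbor distance of $N$ samples, up to a universal constant and the error of an $N$-sample average. The guarantee covers the mean vector and every Lipschitz statistic in every norm. On the $d$-dimensional cube, the excess over a constant multiple of the MSE with exact knowledge is $N^{-2/\max(d,2)}$, and for $d\ge3$ we prove this is unimprovable up to logarithms. With $n$ target samples, the gain over linear estimators can be a factor of order $n$.
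\end{abstract}

\section{Introduction and Motivation}

Simulators and generative models supply cheap data that resemble, but do not follow, a distribution of interest. Han, Akhtiamov, Ghane and Hassibi \cite{han} proposed a simple model of this situation. We observe $n$ samples from a true distribution $P$ and $N$ samples from an auxiliary distribution $Q$, and we know only that $\W(P,Q)\le\eps$. They studied linear estimators of the mean of $P$, for which the problem reduces to Gaussians. For large $N$ the best MSE is of order $\min\{\eps^2,\tr(\Sigma)/n\}$, where $\Sigma$ is the covariance. On this account, auxiliary data of unit variance help substantially only when $\eps\lesssim n^{-1/2}$.

A linear estimator uses little more than the closeness of the two means, whereas a Wasserstein bound says much more. If $Q$ consists of separated clusters, little mass can have moved between them. The auxiliary data then determine the cluster proportions, and the true data are needed only within clusters. This suggests three questions. Which property of $Q$ determines the value of its samples? Can a single estimator extract that value without being told the structure of $Q$? How much of the structure can be exploited from finitely many samples? We answer them for all distributions with finite second moments.

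Several neighboring settings have been studied. In prediction-powered inference \cite{ppi}, each true sample comes with a paired auxiliary value. If the pairs are $\eps$-close in mean square, the MSE is at most $\eps^2/n+\tr(\Sigma)/N$. Our samples are unpaired. In \cite{chao}, all observations are Wasserstein-shifted. Wasserstein ambiguity sets are used for error-controlled borrowing of external data in \cite{kimura}, and \cite{you} treats confidence balls with Gaussian auxiliary studies of unknown bias.

The closest general theory applies when $Q$ is known and the statistic is scalar. The admissible $P$ then form a convex set, and the minimax MSE is governed by a modulus of continuity and attained, up to constants, by an empirical average \cite{dl,pw}. That theory leaves the modulus to be computed. It does not treat vectors, or adaptation to an unknown $Q$. The balance between variance and worst-case bias also appears in the asymptotic theory of local misspecification \cite{ak,bw}. The Dirichlet energy is known to measure sensitivity to infinitesimal transport \cite{bartl,gjs} (see also \cite{namkoong}), and \cite{jaffe} studies trade-offs between this sensitivity and variance. Our first theorem shows that these infinitesimal quantities, maximized over a Wasserstein ball, bound the risk of every estimator at every $n$ and $\eps$, even for discrete or singular $Q$. Our second theorem, on adaptation to $Q$, has to our knowledge no earlier counterpart. Its proof borrows density nets \cite{cdg}, the idea of a Bernoulli factory \cite{ko}, and the intersection of confidence sets used in \cite{dllo}.

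Section \ref{sec:form} defines the local minimax risk, and Section \ref{sec:main} states the results. Sections \ref{sec:p1} and \ref{sec:p2} prove the two main theorems. Section \ref{sec:ex} computes the risk in examples. The appendices contain the remaining proofs.

\section{Problem Formulation}\label{sec:form}

All distributions are on $\R^d$ and have finite second moments, and $|\cdot|$ is the Euclidean norm.

\begin{definition}
The distance $\W(P,Q)$ is the minimum of $(\E|X-Z|^2)^{1/2}$ over couplings of $X\sim P$ and $Z\sim Q$. We write $\B_r(Q)=\{\nu:\W(\nu,Q)\le r\}$.
\end{definition}

Fix $\eps>0$ and integers $1\le n\le N$ with $N\ge2$. We observe independent samples $X_1,\dots,X_n\sim P$ and $Z_1,\dots,Z_N\sim Q$, and $Q_N$ denotes the empirical measure of the latter. Let $\|\cdot\|$ be a norm on $\R^k$, and let $F:\R^d\to\R^k$ satisfy $\|F(x)-F(z)\|\le|x-z|$. The goal is to estimate $PF=\int F\,dP$.

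The \emph{mean problem} is the case $F(x)=x$ with the Euclidean norm. Another case arises in training, where $F$ lists the losses of $k$ models and $\|\cdot\|$ is the maximum norm. Estimators may be randomized. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

A worst case over all $Q$ would hide the effect we want to measure. Our benchmark is therefore an oracle that is told $Q$ to a given accuracy.

\begin{definition}
(Local minimax risk) For a distribution $\nu$ and $\Delta\ge0$, let $\cC(\nu,\Delta)$ be the set of pairs $(P,Q)$ with $\W(Q,\nu)\le\Delta$ and $\W(P,Q)\le\eps$. Define
\begin{equation}
R(\nu,\Delta)=\inf_{\hat\theta}\ \sup_{(P,Q)\in\cC(\nu,\Delta)}\E\|\hat\theta-PF\|^2,
\end{equation}
where the infimum is over all estimators based on the two samples.
\end{definition}

Thus $R(Q,0)$ is the best guarantee available to someone who knows $Q$ exactly. The relevant accuracy for $N$ samples turns out to be the following.

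\begin{definition}
(Resolution) For independent $Z_0,\dots,Z_N\sim Q$, let $\rho_N(Q)^2=\E\min_{1\le j\le N}|Z_0-Z_j|^2$.
\end{definition}

We have $\rho_N(Q)^2\le\E\,\W(Q,Q_N)^2$. So an oracle with accuracy $\rho_N(Q)$ knows $Q$ at least as accurately as $Q_N$ describes it. By dominated convergence, $\rho_N(Q)\to0$ for every $Q$.

We use two elementary facts throughout. If $S$ is a nonnegative measure of mass $1-\alpha$, then leaving $S$ in place gives
\begin{equation}\label{eq:mix}
\W(\alpha P+S,\alpha Q+S)\le\sqrt\alpha\,\W(P,Q).
\end{equation}
If the data have law $M_i$ when a real target equals $\theta_i$, $i=0,1$, then Le Cam's two-point bound is
\begin{equation}\label{eq:two}
\tfrac12\sum_{i=0,1}\E_{M_i}(\hat\theta-\theta_i)^2\ge\tfrac14(\theta_0-\theta_1)^2\bigl(1-\TV(M_0,M_1)\bigr).
\end{equation}

\section{Main results}\label{sec:main}

We begin with a lemma showing that the benchmark is stable under changes of its center and radius.

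\begin{lemma}\label{lem:comp}
(Comparison of local risks)
\begin{enumerate}
\item[(a)] Let $a\ge1$. If $\nu''\le a\nu$ as measures, $\W(\nu',\nu'')\le a\Delta$ and $\Delta'\le a\Delta$, then $R(\nu',\Delta')\le16a^4R(\nu,\Delta)$.
\item[(b)] $R(\nu,\Delta+\eps)\le256R(\nu,\Delta)$.
\item[(c)] In the mean problem, $R(\nu,0)\ge\eps^2/(16n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\alpha=1/(4a^2)$ and $S=\nu-\alpha\nu''\ge0$. If $(P,Q)\in\cC(\nu',\Delta')$, then $\W(Q,\nu'')\le2a\Delta$, so $(\alpha P+S,\alpha Q+S)\in\cC(\nu,\Delta)$ by \eqref{eq:mix}. We can sample from this pair by keeping each observation with probability $\alpha$ and otherwise drawing from $S/(1-\alpha)$. An estimate of $\alpha PF+SF$ gives an estimate of $PF$ with $\alpha^{-2}$ times its MSE.

(b) If $\Delta\ge\eps$, use (a) with $a=2$. Otherwise every pair in $\cC(\nu,\Delta+\eps)$ has $\W(P,\nu)\le3\eps$. The same argument then applies to $(\frac19P+\frac89\nu,\nu)\in\cC(\nu,\Delta)$.

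(c) Translate a fraction $1/(2n)$ of $\nu$ by a vector of length $\eps\sqrt{2n}$. The result lies in $\B_\eps(\nu)$, its mean has moved by $\eps/\sqrt{2n}$, and the law of the data has changed by at most $1/2$ in total variation. Apply \eqref{eq:two}.
\end{proof}

Let $\cH_k$ be the set of $C^1$ maps $H:\R^d\to\R^k$ with bounded Jacobian $\nabla H\in\R^{k\times d}$. Each $H$ divides the work between the two samples:
\begin{equation}\label{eq:est}
\hat\theta_H=\frac1n\sum_{i=1}^n(F-H)(X_i)+\frac1N\sum_{j=1}^NH(Z_j).
\end{equation}
The estimators of \cite{han} correspond to $F(x)=x$ and linear $H$. With $\Var$ denoting the trace of the covariance, define
\begin{gather}
J(\nu,H)=\frac1n\Var_\nu(F-H)+\eps^2\lambda_{\max}\Bigl(\int\nabla H\,\nabla H^T d\nu\Bigr),\\
\Psi_-(Q,r)=\sup_{\nu\in\B_r(Q)}\inf_{H\in\cH_k}J(\nu,H),\qquad
\Psi_+(Q,r)=\inf_{H\in\cH_k}\sup_{\nu\in\B_r(Q)}J(\nu,H).
\end{gather}

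\begin{theorem}\label{thm:formula}
(Value of an auxiliary distribution) Let $F$ be $C^1$ and let $\|\cdot\|$ be Euclidean. For every $Q$ and $\Delta\ge0$, with $r=\eps+\Delta$,
\begin{equation}\label{eq:formula}
c\,\Psi_-(Q,r)-\frac{k^2\eps^2}{n}\ \le\ R(Q,\Delta)\ \le\ 4\Psi_+(Q,r)+\frac{4(\Var_Q(F)+\Delta^2)}{N}.
\end{equation}
The last term can be omitted when $\Delta=0$. Moreover $\Psi_-\le\Psi_+\le k\Psi_-$. In particular, for a scalar statistic $F=f$ in any dimension,
\begin{equation}\label{eq:scalar}
R(Q,0)+\frac{\eps^2}n\ \asymp\ \frac{\eps^2}n+\sup_{\nu\in\B_\eps(Q)}\ \inf_{h\in\cH_1}\Bigl\{\frac{\Var_\nu(f-h)}n+\eps^2\!\int|\nabla h|^2d\nu\Bigr\}.
\end{equation}
In the mean problem we also have $R(Q,\Delta)\ge c\,\Psi_+(Q,r)/d$.
\end{theorem}

At the scale $\eps^2\asymp1/n$ singled out by \cite{han}, the bounds for the whole mean vector match with no dependence on the dimension.

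\begin{corollary}\label{cor:crit}
(Critical scale) In the mean problem, fix $Q$ and $t>0$. Let $n\to\infty$ with $\eps^2=t/n$, $N/n\to\infty$ and $\Delta\to0$. Then every limit point of $nR(Q,\Delta)$ lies in $[cV,V]$, where
\[
V=V(Q,t)=\inf_{H\in\cH_d}\Bigl\{\Var_Q(x-H(x))+t\,\lambda_{\max}\Bigl(\int\nabla H\,\nabla H^TdQ\Bigr)\Bigr\}.
\]
\end{corollary}

The estimators above are tuned to $Q$. The next theorem shows that this knowledge is unnecessary.

\begin{theorem}\label{thm:adapt}
(Instance-optimal estimator) For every norm and every $1$-Lipschitz $F$, there is an estimator using $n$ true samples and at most $CN\log^2N$ auxiliary samples such that, for every $Q$ and every $P\in\B_\eps(Q)$,
\begin{equation}\label{eq:adapt}
\E\|\hat\theta-PF\|^2\le C\,R\bigl(Q,\rho_N(Q)\bigr)+\frac{C\eps^2}N+2\,\E\|Q_NF-QF\|^2 .
\end{equation}
The estimator depends only on $F$, the norm, $n$, $N$ and $\eps$. In the mean problem the bound becomes $C\,R(Q,\rho_N(Q))+2\tr(\Sigma_Q)/N$, where $\Sigma_Q$ is the covariance of $Q$.
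\end{theorem}

The constant does not depend on $d$, $k$ or the norm, and there is no tail condition beyond a second moment. The last term of \eqref{eq:adapt} is, up to the factor $2$, the error the auxiliary average would have if $Q$ were equal to $P$.

\begin{corollary}\label{cor:exact}
(Comparison with exact knowledge) In the mean problem, the same estimator satisfies
\begin{equation}\label{eq:exact}
\E|\hat\theta-PF|^2\le C\,R(Q,0)+C\rho_N(Q)^2+2\tr(\Sigma_Q)/N .
\end{equation}
The middle term can be omitted if $\rho_N(Q)\le\eps$. If $Q$ is supported on $[0,1]^d$, then $\rho_N(Q)^2\le C_dN^{-2/\max(d,2)}$.
\end{corollary}

So on the interval or the square, not knowing $Q$ costs only a parametric term, however irregular $Q$ is. This fails from dimension three on.

\begin{theorem}\label{thm:limit}
(The resolution is a barrier) Consider the mean problem with $d\ge3$ and $N\ge(51n)^{(2d+2)/(d-2)}$. There is an $\eps\ge N^{-1/d}/(51n)$ with the following property. For every estimator using $n$ true and $N$ auxiliary samples, there are $Q$ on $[0,1]^d$ and $P\in\B_\eps(Q)$ such that
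\[
\E|\hat\theta-PF|^2\ge\frac{\eps^2}{32},\qquad\text{although}\qquad R(Q,\eps)+\frac1N\le\frac{C\eps^2}{n}.
\]
\end{theorem}

Fix any $K$, and take $n$ to be a sufficiently large constant. Then no estimator has MSE at most $K R(Q,0)+o(N^{-2/d})$ for all $Q$ on the cube. Since $\eps\ge c_d\,\rho_N(Q)/n$, none is within a factor $K$ of $R(Q,\Delta)+1/N$ with $\Delta=o(\rho_N(Q))$ either. Hence the radius in \eqref{eq:adapt} and the excess in \eqref{eq:exact} are best possible in general, apart from the factor $\log^2N$ in the sample size.

The estimator of Theorem \ref{thm:adapt} calls a minimax rule, and we make no claim about its running time. For a scalar statistic, a finite convex program suffices once the auxiliary data resolve the scale $\eps$.

\begin{theorem}\label{thm:convex}
(Estimation by convex programming) Let $F=f$ be scalar and $C^1$. The estimator of Appendix \ref{app:convex} uses $O(N\log N)$ auxiliary samples and minimizes a convex function of $O(N)$ variables that is evaluated by linear programming. Whenever $\rho_N(Q)\le\eps$ and $P\in\B_\eps(Q)$, its MSE is at most $C\,R(Q,0)+C\eps^2/n+2\Var_Q(f)/N$.
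\end{theorem}

\section{Proof of Theorem \ref{thm:formula}}\label{sec:p1}

We use Fan's minimax theorem \cite{fan} in the following form. Suppose a real function is concave and upper semicontinuous in a variable from a compact convex set, and convex in a variable from a convex set. Then the maximum over the first variable and the infimum over the second can be interchanged.

\subsection{Upper bound}

Let $(P,Q')\in\cC(Q,\Delta)$, and let $(X,Z)$ be an optimal coupling of $P$ and $Q'$. For $s\in[0,1]$, the law $\nu_s$ of $Z_s=Z+s(X-Z)$ lies in $\B_r(Q)$. For a unit vector $u$, we have $u^T(PH-Q'H)=\int_0^1\E[u^T\nabla H(Z_s)(X-Z)]\,ds$. By Cauchy--Schwarz,
\begin{equation}\label{eq:bias}
|PH-Q'H|^2\le\eps^2\sup_{\nu\in\B_r(Q)}\lambda_{\max}\Bigl(\int\nabla H\,\nabla H^Td\nu\Bigr).
\end{equation}
The MSE of \eqref{eq:est} equals
\begin{equation}\label{eq:mse}
|PH-Q'H|^2+\frac{\Var_P(F-H)}n+\frac{\Var_{Q'}(H)}N .
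\end{equation}
Let $J^*=\sup_{\nu\in\B_r(Q)}J(\nu,H)$. The first two terms are each at most $J^*$. Since $N\ge n$, the third is at most $2J^*+2\Var_{Q'}(F)/N$. Finally $\Var_{Q'}(F)\le2\Var_Q(F)+2\Delta^2$. This proves the upper bound. If $\Delta=0$, replacing the second average in \eqref{eq:est} by $QH$ removes the third term.

\subsection{Interchanging the supremum and the infimum}

Let $f,h\in\cH_1$ with $|\nabla f|\le1$, and let $b,\eta>0$. Put $g=f-h$, $T=\tanh(g/b)$ and $h_b=f-bT$. Then $\nabla h_b=T^2\nabla f+(1-T^2)\nabla h$, so $|\nabla h_b|^2\le T^2+|\nabla h|^2$ by convexity. Since $|bT|\le\min(|g|,b)$, every $\nu$ satisfies
\begin{equation}\label{eq:clip}
\frac{\Var_\nu(f-h_b)}n+\eta^2\!\int|\nabla h_b|^2d\nu\le\Bigl(\frac1n+\frac{\eta^2}{b^2}\Bigr)\int\min(g^2,b^2)\,d\nu+\eta^2\!\int|\nabla h|^2d\nu .
\end{equation}

Suppose $k=1$. Add a constant to $h$ so that $\nu g=0$, and let $b\to\infty$ in \eqref{eq:clip}. This shows that $\inf_hJ(\nu,h)$ is unchanged if we require $f-h$ to be bounded. For such $h$, the map $\nu\mapsto J(\nu,h)$ is concave and weakly continuous. The ball $\B_r(Q)$ is convex and weakly compact, and $J$ is convex in $h$. Fan's theorem gives $\Psi_+\le\Psi_-$. The reverse inequality holds for every $k$.

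For general $k$, let $J^{(i)}$ and $\Psi^{(i)}$ be the scalar quantities for the $i$th coordinate of $F$. Then
\[
\max_iJ^{(i)}(\nu,H_i)\le J(\nu,H)\le\sum_iJ^{(i)}(\nu,H_i),
\]
and therefore
\begin{equation}\label{eq:coord}
\Psi_+\le\sum_i\Psi^{(i)}\le k\Psi_-.
\end{equation}

\subsection{Lower bound}

Fix a distribution $\nu$. For bounded $\phi$, define
\[
\|\phi\|_{-1}=\sup\Bigl\{\int\phi h\,d\nu:\ h\in\cH_1,\ \int|\nabla h|^2d\nu\le1\Bigr\}.
\]
Suppose this is finite. Then $\nu\phi=0$, because constants have zero gradient. By the Riesz theorem there is a vector field $v$, depending linearly on $\phi$, such that $\|v\|_{L^2(\nu)}=\|\phi\|_{-1}$ and $\int\phi h\,d\nu=\int v\cdot\nabla h\,d\nu$ for all $h\in\cH_1$. We need the following comparison, of the kind proved in \cite{peyre}:
\begin{equation}\label{eq:transport}
|\phi|\le\tfrac14\quad\Longrightarrow\quad\W\bigl((1+\phi)\nu,\nu\bigr)^2\le\tfrac43\|\phi\|_{-1}^2 .
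\end{equation}
Indeed, a weakly continuous solution of $\partial_s\nu_s+\mathrm{div}(v_s\nu_s)=0$ satisfies $\W(\nu_0,\nu_1)\le\int_0^1\|v_s\|_{L^2(\nu_s)}ds$ \cite[Thm.~8.3.1]{ags}. Apply this to $\nu_s=(1+s\phi)\nu$ and $v_s=v/(1+s\phi)$.

The main step is to find a perturbation that realizes the variational value and is also \emph{bounded}, so that it defines a distribution at finite $n$.

\begin{lemma}\label{lem:pert}
(Bounded perturbation) Let $f\in\cH_1$ with $|\nabla f|\le1$, and let $\eta>0$ and $\kappa\ge1$. Suppose that
\[
\Psi:=\inf_{h\in\cH_1}\Bigl\{\frac{\Var_\nu(f-h)}n+\eta^2\!\int|\nabla h|^2d\nu\Bigr\}\ge\frac{\kappa^2\eta^2}n .
\]
Then there is a $\phi$ with $|\phi|\le1/\kappa$, $\ \nu(\phi^2)\le1/n$, $\ \|\phi\|_{-1}\le\eta$ and $\nu(f\phi)\ge\sqrt\Psi/4$.
\end{lemma}

\begin{proof}
Let $b=n\sqrt\Psi/\kappa$, so that $\eta^2/b^2\le1/n$. The Huber function $\ell(g)=\max_{|\psi|\le b}(2\psi g-\psi^2)$ satisfies $\min(g^2,b^2)\le\ell(g)\le g^2$. By \eqref{eq:clip},
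\[
\frac\Psi2\le\Psi_b:=\inf_{h\in\cH_1}\Bigl\{\frac1n\int\ell(f-h)\,d\nu+\eta^2\!\int|\nabla h|^2d\nu\Bigr\}\le\Psi .
\]
The set $\{\psi:|\psi|\le b\}$ is convex and weakly compact in $L^2(\nu)$. Interchanging the two optimizations and minimizing over $h$ gives
\[
\Psi_b=\max_{|\psi|\le b}\Bigl\{\frac2n\nu(f\psi)-\mathcal E(\psi)\Bigr\},\qquad
\mathcal E(\psi)=\frac{\nu(\psi^2)}n+\frac{\|\psi\|_{-1}^2}{n^2\eta^2}.
\]
Let $\psi$ be a maximizer. Since $s\psi$ is feasible for $0\le s\le1$, the derivative of the objective at $s=1$ is nonnegative. That is, $\frac2n\nu(f\psi)\ge2\mathcal E(\psi)$. Hence $\mathcal E(\psi)\le\Psi_b\le\Psi$. Also $\nu(f\psi)\ge n\Psi_b/2\ge n\Psi/4$. The function $\phi=\psi/(n\sqrt\Psi)$ has all four properties.
\end{proof}

Write $\lambda_{\max}(M)$ as the maximum of $\tr(AM)$ over $A\succeq0$ with $\tr A=1$, and interchange this maximum with the infimum over $H$. Let $A=\sum_ia_iu_iu_i^T$ be a maximizer, with orthonormal $u_i$. The problem separates in this basis:
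\[
\inf_HJ(\nu,H)=\sum_{i=1}^k\Psi_i .
\]
Here $\Psi_i$ is the infimum in Lemma \ref{lem:pert} for $f_i=u_i^TF$ and $\eta_i^2=a_i\eps^2$. If $\eta_i=0$ then $\Psi_i=0$. Let $I$ be the set of $i$ with $\eta_i>0$ and $\Psi_i\ge k^2\eta_i^2/n$. The other indices contribute at most $k^2\eps^2/n$ to the sum.

For $i\in I$, take $\phi_i$ from Lemma \ref{lem:pert} with $\kappa=k$. For uniformly random signs $\xi\in\{\pm1\}^I$, set
\[
\phi_\xi=\tfrac14\sum_{i\in I}\xi_i\phi_i,\qquad P_\xi=(1+\phi_\xi)\nu .
\]
Then $|\phi_\xi|\le1/4$ and $\E_\xi\|\phi_\xi\|_{-1}^2\le\eps^2/16$. Call $\xi$ admissible if $P_\xi\in\B_\eps(\nu)$. By \eqref{eq:transport} and Markov's inequality, this has probability at least $11/12$.

Fix $i\in I$, and let $\xi'$ be $\xi$ with its $i$th sign flipped. Both are admissible with probability at least $5/6$. We have $\chi^2(P_{\xi'}\|P_\xi)\le\frac43\nu(\phi_i^2)/4\le1/(3n)$. The auxiliary law is $\nu$ in both cases, so by Pinsker's inequality the two laws of the data are within $1/2$ in total variation. Also $|P_\xi f_i-P_{\xi'}f_i|\ge\sqrt{\Psi_i}/8$. By \eqref{eq:two}, the MSE in direction $u_i$, averaged over the pair, is at least $\Psi_i/512$.

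Averaging over admissible $\xi$ and summing over $i$ gives $R(\nu,0)\ge\frac56\sum_{i\in I}\Psi_i/512$. Thus, for every $\nu$,
\begin{equation}\label{eq:point}
\inf_HJ(\nu,H)\le615\,R(\nu,0)+k^2\eps^2/n .
\end{equation}
For $\nu\in\B_r(Q)$, Lemma \ref{lem:comp}(b) gives $R(\nu,0)\le R(Q,\Delta+\eps)\le256R(Q,\Delta)$. This proves \eqref{eq:formula}, and \eqref{eq:scalar} follows.

In the mean problem, the scalar lower bound and Lemma \ref{lem:comp}(c) give $\Psi^{(i)}\le CR(Q,\Delta)$ for each coordinate. The last claim then follows from \eqref{eq:coord}. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{cor:crit}]
Multiply \eqref{eq:point} at $\nu=Q$ by $n$, and note that $d^2\eps^2\to0$. This gives the lower bound. For fixed $H$, the variances in \eqref{eq:mse} and the integral in \eqref{eq:bias} are $\W$-continuous functions of the distribution. Multiplying \eqref{eq:mse} by $n$, passing to the limit and optimizing over $H$ gives the upper bound.
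\end{proof}

\section{Proof of Theorem \ref{thm:adapt}}\label{sec:p2}

One might estimate $Q$ and run the oracle around the estimate. This loses too much. For a two-point $Q$, an error of $N^{-1/2}$ in the weights is an error of $N^{-1/4}$ in $\W$, while $\rho_N(Q)$ is exponentially small. Instead, we estimate cell masses only within a factor of two. We then add the same measure to $P$ and $Q$, chosen so that the new cell masses equal our estimates. This measure is unknown, but we can sample from it, and it cancels in the difference $PF-QF$.

The sampling is only approximate, so we first make the oracle robust.

\begin{lemma}\label{lem:robust}
(Robust oracle) Let $\bar R>R(\nu,\Delta)$. There is an estimator with the following property. If $(P,Q)\in\cC(\nu,\Delta)$, and the $n$ and $N$ samples are drawn independently from laws within total variation $1/N$ of $P$ and $Q$ respectively, then $\E\|\hat\theta-PF\|^2\le C\bar R$.
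\end{lemma}

\begin{proof}
Fix a rule with MSE at most $\bar R$ on $\cC(\nu,\Delta)$. For each integer $K\ge1$, put $\beta=1/(100K)$. Form $K$ disjoint blocks, each with $\lfloor n/K\rfloor$ true and $\lfloor N/K\rfloor$ auxiliary observations (possibly none). By \eqref{eq:mix}, the pair
\[
\bigl(\beta P+(1-\beta)\nu,\ \beta Q+(1-\beta)\nu\bigr)
\]
lies in $\cC(\nu,\Delta)$. In each block, simulate $n$ and $N$ draws from this pair, using a new observation with probability $\beta$ at each draw. Apply the rule, subtract $(1-\beta)\nu F$, and divide by $\beta$. If the block runs out of observations, return $\nu F$.

There are three ways for a block to fail. By Markov's inequality, it runs out with probability at most $2/100$. Under a maximal coupling with exact samples, it uses a mismatched observation with probability at most $(n+N)\beta/N\le2/100$. On exact samples, the rule errs by more than $10\sqrt{\bar R}$ with probability at most $1/100$. So the block estimates are independent, and each is within $r_K=1000K\sqrt{\bar R}$ of $PF$ with probability at least $0.95$.

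Let $G_K$ be the compact set of points within $r_K$ of more than half of the block estimates. Its diameter is at most $2r_K$. By Hoeffding's inequality, $\Pr(PF\notin G_K)\le e^{-0.4K}$. Output the lexicographically first point of $\bigcap_{K\ge\hat K}G_K$, where $\hat K$ is the least index making this intersection nonempty (output $0$ if there is none).

Let $K_0$ be the least index such that $PF\in G_K$ for all $K\ge K_0$. It has exponential tails, so $\E K_0^2\le C$. Since $\hat K\le K_0$, both the output and $PF$ lie in $G_{K_0}$. The error is therefore at most $2r_{K_0}$.
\end{proof}

Write $\rho=\rho_N(Q)$ and $L=2\lceil C_0\log N\rceil$. Each step below uses fresh auxiliary samples. The exceptional events in the construction have total probability at most $CNLe^{-cL}$, which is at most $1/N$ for a large universal $C_0$.

\subsection{A partition at the scale of the resolution}

Draw a set $\mathcal A$ of $NL$ auxiliary points. For $y\in\mathcal A$, let $\hat s(y)$ be the distance to the $(L/2)$th nearest of the other points, counted with multiplicity. Go through $\mathcal A$ in nondecreasing order of $\hat s$, and keep $y$ if its distance to every previously kept point exceeds $2\hat s(y)$. Call the kept points centers $c_j$. Let $\pi$ map each point to its nearest center, with ties broken by index. Put
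\[
q_j=Q(\pi^{-1}(c_j)),\qquad D(z)=|z-\pi(z)|.
\]
We claim that, outside an exceptional event,
\begin{equation}\label{eq:cells}
q_j\ge\frac1{4N}\ \text{ for all }j,\qquad\|D\|_{L^2(Q)}\le10\rho .
\end{equation}

Let $s(z)$ and $s_0(z)$ be the smallest radii of closed balls around $z$ with $Q$-mass at least $1/N$ and $1/(4N)$, respectively. Condition on $y\in\mathcal A$. The number of other points in the closed ball of radius $s(y)$ is binomial with mean at least $L-\frac12$. The number in the open ball of radius $s_0(y)$ is binomial with mean at most $L/4$. Chernoff bounds and a union bound give $s_0(y)\le\hat s(y)\le s(y)$ for all $y\in\mathcal A$.

Distinct centers $c_i,c_j$ are more than $2\max(\hat s(c_i),\hat s(c_j))$ apart. So the cell of $c_j$ contains the closed ball of radius $\hat s(c_j)$ around it, and $q_j\ge1/(4N)$.

Every $y\in\mathcal A$ is within $2s(y)$ of a center, and $s$ is $1$-Lipschitz. Hence
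\[
D(z)\le3\,\mathrm{dist}(z,\mathcal A)+2s(z).
\]
The open ball of radius $s(z)$ around $z$ misses $N$ independent samples with probability at least $(1-1/N)^N\ge1/4$. Therefore $\|s\|_{L^2(Q)}\le2\rho$. Now split $\mathcal A$ into $L$ groups of $N$ points. By Markov's inequality, the $L^2(Q)$ norm of the distance to a given group exceeds $2\rho$ with probability at most $1/4$. So $\|\mathrm{dist}(\cdot,\mathcal A)\|_{L^2(Q)}\le2\rho$ except with probability $4^{-L}$. This proves \eqref{eq:cells}.

\subsection{A known center and a known radius}

Draw $L$ groups of $16N$ auxiliary points. Let $w_j$ be the overall frequency of cell $j$, and put $\hat\nu=\sum_jw_j\delta_{c_j}$. Let $\hat\Delta^2$ be twice a median of the $L$ group averages of $D^2$. For the analysis, let $\tau\ge0$ be the least number with $Q(D>\tau)\le1/N$. Outside an exceptional event,
\begin{equation}\label{eq:weights}
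\frac{q_j}2\le w_j\le2q_j\ \text{ for all }j,\qquad\int\min(D,\tau)^2dQ\le\hat\Delta^2\le800\rho^2 .
\end{equation}

The first statement follows from Chernoff bounds, since each of the at most $4N$ cells has expected count at least $4L$. For the second, let $Y=\min(D,\tau)^2$ under $Q$. Then $\E Y\ge\tau^2/N$, so $\Var(Y)\le\tau^2\E Y\le N(\E Y)^2$. By Chebyshev's inequality, a group average of $D^2$ is at least $\E Y/2$ with probability at least $3/4$. By Markov's inequality, it is at most $400\rho^2$ with probability at least $3/4$. Hoeffding's inequality transfers both bounds to the median.

Let $\nu''=\sum_jw_jQ(\,\cdot\mid\pi^{-1}(c_j))$. Then $\nu''\le2Q$ and $\W(\hat\nu,\nu'')^2\le200\rho^2$. Lemma \ref{lem:comp}(a) with $a=29$ gives
\begin{equation}\label{eq:known}
R(\hat\nu,\hat\Delta)\le C\,R(Q,\rho).
\end{equation}
From now on we condition on the first two steps and assume \eqref{eq:cells} and \eqref{eq:weights}.

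\subsection{Sampling from the corrected distributions}

Let $\alpha=1/16$ and $\lambda_j=\alpha q_j/w_j\le1/8$. Let $\pi_\#Q$ be the law of $\pi(Z)$ for $Z\sim Q$. For any distribution $M$, define
\[
M^\circ=\alpha M+(\hat\nu-\alpha\,\pi_\#Q).
\]
The measure in parentheses is nonnegative, and $(\pi_\#Q)^\circ=\hat\nu$. To draw from $M^\circ$, choose $j$ with probability $w_j$ and flip a coin of bias $\lambda_j$. On heads return a new sample from $M$, and on tails return $c_j$. We need $n$ draws from $P^\circ$ and $n+N$ draws from $Q^\circ$. Apart from the coins, this takes at most $n$ true and $2N$ auxiliary samples.

The biases $\lambda_j$ are unknown, so we make the coins from auxiliary data. Attach new auxiliary samples to the points of a unit-rate Poisson process. The arrivals in the different cells form independent Poisson processes of rates $q_j$. For each flip in cell $j$, count its arrivals $U$ in the next unused time window of length $\alpha L/w_j$. Declare heads with probability $\min(1,U/L)$.

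The flips are independent, and $U$ is Poisson with mean $\lambda_jL$. So the probability of heads differs from $\lambda_j$ by
\[
\E(U/L-1)_+\le\E e^{U-L}\le e^{-L/2}\le\frac1{2N}.
\]
With an unlimited Poisson process, the draws are thus independent, with fixed laws within total variation $1/(2N)$ of $P^\circ$ and $Q^\circ$.

There are at most $3N$ draws, and $Nw_j\ge1/8$. By a Chernoff bound, cell $j$ is chosen more than $24NLw_j$ times with probability at most $2^{-3L}$. So, outside an exceptional event, all windows end by time $\frac32NL^2$ and the process has at most $3NL^2$ points by then. We allot $3NL^2$ samples to the coins. The actual simulation then agrees with the unlimited one outside this event. The total number of auxiliary samples is $O(NL^2)$.

\subsection{The estimator}

Let $(X,Z)$ be an optimal coupling of $P$ and $Q$. Set $(X',Z')=(X,Z)$ if $D(Z)\le\tau$, and $X'=Z'=\pi(Z)$ otherwise. Their laws $P',Q'$ are within total variation $1/N$ of $P,Q$. They satisfy $\W(P',Q')\le\eps$ and, by \eqref{eq:weights}, $\W(Q',\pi_\#Q)\le\hat\Delta$. By \eqref{eq:mix},
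\[
(P'^\circ,Q'^\circ)\in\cC(\hat\nu,\hat\Delta)\qquad\text{and}\qquad(Q'^\circ,Q'^\circ)\in\cC(\hat\nu,\hat\Delta).
\]
The simulated laws are within total variation $1/(2N)+\alpha/N\le1/N$ of these.

The class $\cC(\hat\nu,\hat\Delta)$ is known to us. Apply Lemma \ref{lem:robust} to each of the two pairs, with $\bar R=R(\hat\nu,\hat\Delta)+\eps^2/N$.\footnote{To choose the rule measurably, use the first class in a fixed countable list, with $\W$-dense centers and rational radii, whose center is within $\eps/3$ of $\hat\nu$ and whose radius lies in $[\hat\Delta+\eps/3,\hat\Delta+2\eps/3]$. It lies between $\cC(\hat\nu,\hat\Delta)$ and $\cC(\hat\nu,\hat\Delta+\eps)$, so by Lemma \ref{lem:comp}(b) only the constant changes.} This gives estimates $\hat\theta_1$ of $P'^\circ F$ and $\hat\theta_0$ of $Q'^\circ F$. The added measure cancels in their difference, so $\hat\gamma=(\hat\theta_1-\hat\theta_0)/\alpha$ estimates $P'F-Q'F$ with MSE at most $C\bar R$ in the unlimited simulation.

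Put $\gamma=PF-QF$. Then $\|\gamma\|\le\eps$, and
\[
\|\gamma-(P'F-Q'F)\|\le\E\bigl[|X-Z|\,\mathbf 1\{D(Z)>\tau\}\bigr]\le\eps/\sqrt N .
\]
Reset $\hat\gamma$ to $0$ if $\|\hat\gamma\|>2\eps$ or if the simulation ran out of samples. The first kind of reset never increases $\|\hat\gamma-\gamma\|$. After resetting, $\|\hat\gamma-\gamma\|\le3\eps$ always, so the exceptional events contribute at most $9\eps^2/N$ to the MSE. With \eqref{eq:known},
\begin{equation}\label{eq:diff}
\E\|\hat\gamma-\gamma\|^2\le\min\bigl\{C\,R(Q,\rho)+C\eps^2/N,\ 9\eps^2\bigr\}.
\end{equation}
The estimator $\hat\theta=Q_NF+\hat\gamma$ satisfies \eqref{eq:adapt}. In the mean problem, Lemma \ref{lem:comp}(c) absorbs the term $\eps^2/N$. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{cor:exact}]
If $\rho\le\eps$, use Theorem \ref{thm:adapt} and Lemma \ref{lem:comp}(b). Otherwise use the bound $9\eps^2\le9\rho^2$ in \eqref{eq:diff}.

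Let $t_0,\dots,t_N$ be the nearest-neighbor distances among $N+1$ samples in the cube. The open balls of radii $t_i/2$ around the samples are disjoint, so $\sum_it_i^d\le C_d$. By exchangeability, $\rho^2=\E\sum_it_i^2/(N+1)$. Apply Jensen's inequality if $d\ge2$, and $t_i^2\le t_i$ if $d=1$.
\end{proof}

\section{Examples}\label{sec:ex}

All examples concern the mean problem.

\emph{Linear estimators.} Consider the estimator $(I-B)\bar X+B\bar Z$ of \cite{han}, built from the two sample means. Let $P$ be $Q$ translated by $\eps$ along a top right singular vector of $B$. The MSE is then at least
\begin{equation}\label{eq:lin}
(1-\|B\|_{op})_+^2\,\frac{\tr(\Sigma_Q)}n+\eps^2\|B\|_{op}^2\ \ge\ \frac12\min\Bigl\{\eps^2,\frac{\tr(\Sigma_Q)}n\Bigr\},
\end{equation}
whatever the shape of $Q$.

\emph{Clusters.} Suppose $Q$ is supported on finitely many compact sets of diameter at most $a$, at mutual distance at least $b\ge a$. Fix a point in each set, and let $T(x)$ be the fixed point of the set nearest to $x$. For $P\in\B_\eps(Q)$, the estimator $QT+\frac1n\sum_i(X_i-T(X_i))$ has MSE at most
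\begin{equation}\label{eq:cluster}
\frac{(a+\eps)^2}n+\frac{144\,\eps^4}{b^2}.
\end{equation}
Indeed, under an optimal coupling $|X-T(X)|\le|X-Z|+a$, which bounds the variance. If $T(X)\ne T(Z)$, then $|X-Z|\ge b/2$, and so $|T(X)-T(Z)|\le2a+2|X-Z|\le12|X-Z|^2/b$. This bounds the bias.

\emph{Three distributions on the line.} For $\eps\le1$ we obtain the following orders of magnitude.

\begin{center}
\begin{tabular}{llll}
\toprule
$Q$ & Best linear MSE ($Q$ known) & $R(Q,0)$ & $R(Q,0)\ll1/n$ when\\
\midrule
Standard Gaussian & $\min(\eps^2,1/n)$ & $\min(\eps^2,1/n)$ & $\eps\ll n^{-1/2}$\\
Middle-thirds Cantor & $\min(\eps^2,1/n)$ & $\min(\eps^2/\sqrt n,1/n)$ & $\eps\ll n^{-1/4}$\\
Uniform on $\{-1,1\}$ & $\min(\eps^2,1/n)$ & $\eps^2/n+\min(\eps^4,1/n)$ & $\eps\ll n^{-1/4}$\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds come from the true sample mean, the mean of $Q$, and \eqref{eq:cluster}. For the Cantor law, use the construction intervals of length $a=b=3^{-m}$, where $m\ge0$ is the least integer with $a^2\le\eps^2\sqrt n$.

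The lower bounds follow from \eqref{eq:two}, Pinsker's inequality and Lemma \ref{lem:comp}(c), by comparing $Q$ with the following members of $\B_\eps(Q)$.
\begin{itemize}
\item For the Gaussian, translate by $\min(\eps,n^{-1/2})$.
\item For the Cantor law, in each interval of length $a$, translate a fraction $\beta=1/(2\sqrt n)$ of the left third onto the right third. The $\chi^2$ divergence is $\beta^2$, and the mean moves by $\beta a/3$.
\item For the two-point law, move a fraction $\beta=\frac12\min(\eps^2,n^{-1/2})$ of one atom to the other. The divergence is $\beta^2$, and the mean moves by $\beta$.
\end{itemize}

At $\eps=n^{-1/2}$ the three risks are of order $n^{-1}$, $n^{-3/2}$ and $n^{-2}$. The last equals the rate $\eps^2/n$ available with paired data. By Corollary \ref{cor:exact}, one estimator attains all three when $N$ is large enough.

\emph{Manifolds.} Let $Q$ be supported on a compact smooth $m$-dimensional submanifold of $\R^d$ without boundary, and let $\Pi(z)$ be the projection onto the tangent space at $z$. The nearest-point map, smoothly cut off away from the manifold, is an $H\in\cH_d$ with $H(z)=z$ and $\nabla H(z)=\Pi(z)$ on the manifold. Hence
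\[
V(Q,t)\le t\,\lambda_{\max}(\E\,\Pi(Z)).
\]
If $\E\,\Pi(Z)$ is a multiple of the identity, the right side is $tm/d$. For $t\le\tr(\Sigma_Q)$, Corollary \ref{cor:crit} and \eqref{eq:lin} then show that linear estimators asymptotically lose a factor of at least $d/(2m)$.

\section{Conclusion}

The value of Wasserstein-close auxiliary data depends on the geometry of their distribution. It is large when the statistic is close to a function with small gradient on all nearby distributions. One estimator extracts this value for every auxiliary distribution, down to the nearest-neighbor scale of the sample, and in general no estimator can go below that scale.

Several questions remain. Theorem \ref{thm:adapt} is dimension-free, but outside the critical scale our explicit formula determines the risk of the full mean vector only within a factor of order $d$. We do not know whether the factor $\log^2N$ is needed, or whether the guarantee for vectors can be achieved in polynomial time. We have also assumed, as in \cite{han}, that $\eps$ is known.

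\appendices

\section{Proof of Theorem \ref{thm:limit}}

Let $h=1/\lceil(8nN)^{1/d}\rceil$ and $\eps=h/(4\pi\sqrt n)$. Then $h\ge\frac14(nN)^{-1/d}$, so
\[
\eps\ge\frac{N^{-1/d}}{51\,n^{1/2+1/d}}.
\]
This gives the stated bound on $\eps$. The assumption on $N$ gives $1/N\le\eps^2/n$ and $N\ge80$.

Divide the cube into $M=h^{-d}\ge8nN$ cells of side $h$. In cell $j$, place an atom at the center shifted by $hU_je_1$. The $U_j$ are independent, with density $p(u)=4\cos^2(2\pi u)$ on $[-\frac14,\frac14]$. Let $Q$ be uniform on these atoms.

The atoms are at least $h/2$ apart, and every pair in $\cC(Q,\eps)$ has $P\in\B_{2\eps}(Q)$. Apply \eqref{eq:cluster} with $a=0$, $b=h/2$ and $2\eps$ in place of $\eps$. This gives $R(Q,\eps)\le C\eps^2/n$ for every such $Q$.

For $\omega\in\{0,1\}$, let $P_\omega$ be $Q$ translated by $\omega\eps e_1$. We bound the risk averaged over $\omega$ and the $U_j$. We may reveal to the estimator the index of the atom behind each observation. With probability at least $1-(n^2/2+nN)/M\ge3/4$, no true sample shares its index with any other sample.

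Condition on such indices. The true samples are then independent of each other and of the auxiliary samples, whose law does not depend on $\omega$. They amount to $n$ draws from $p(\cdot-\omega\eps/h)$. Since $\int((\sqrt p)')^2=4\pi^2$,
\[
\int\bigl(\sqrt{p(u)}-\sqrt{p(u-\eps/h)}\bigr)^2du\le\frac{4\pi^2\eps^2}{h^2}=\frac1{4n}.
\]
This squared Hellinger distance is subadditive over products and dominates $\TV^2$. So the conditional total variation is at most $1/2$, and the unconditional one is at most $5/8$. By \eqref{eq:two}, the average MSE for the target $\frac12+\omega\eps$ is at least $3\eps^2/32$.

The first coordinate of the mean of $P_\omega$ is $\frac12+\omega\eps+h\bar U$, where $\bar U$ is the average of the $U_j$. We have
\[
\E(h\bar U)^2\le\frac{h^2}{16M}\le\frac{\pi^2\eps^2}{8N}\le\frac{\eps^2}{64}.
\]
Since $(x-y)^2\ge x^2/2-y^2$, the average MSE for the mean is at least $3\eps^2/64-\eps^2/64=\eps^2/32$. Some $Q$ and $\omega$ attain at least this average. \hfill$\square$

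\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

Carry out the first two steps of Section \ref{sec:p2}. Let $\mathcal P$ be the polytope of distributions $p$ on the centers with $\W(p,\hat\nu)\le\eps$. For a real function $a$ on the centers, define
\[
\Gamma(a)=\max_{p\in\mathcal P}\Bigl(\sum_j(p_j-w_j)\,a(c_j)\Bigr)^2+\frac1n\max_{p\in\mathcal P}\sum_jp_j\bigl(f(c_j)-a(c_j)\bigr)^2 .
\]
This function is convex, and three linear programs over transport plans evaluate it. Choose $a$ minimizing $\Gamma$ to within $\eps^2/n$, and put $g=f-a\circ\pi$. With $N$ new auxiliary samples, let
\[
\hat\gamma=\frac1n\sum_ig(X_i)-\frac1N\sum_jg(Z_j).
\]
Reset $\hat\gamma$ to $0$ if $|\hat\gamma|>2\eps$, and output $Q_Nf+\hat\gamma$. If there are more than $4N$ centers, skip the program and use $\hat\gamma=0$.

As in Section \ref{sec:p2}, it suffices to assume \eqref{eq:cells} and \eqref{eq:weights} and to bound the MSE of $\hat\gamma$ for $\gamma=Pf-Qf$ before the reset.

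\emph{The value of the program.} Let $h\in\cH_1$ and $J^*=\sup_{\nu\in\B_\eps(\hat\nu)}J(\nu,h)$. Shift $h$ so that $\hat\nu(f-h)=0$, and evaluate $\Gamma$ at the restriction of $h$ to the centers. By \eqref{eq:bias}, the first term is at most $J^*$.

For $p\in\mathcal P$, the mixture $\bar p=(p+\hat\nu)/2$ lies in $\B_\eps(\hat\nu)$. Write $\Var_{\bar p}(f-h)$ as half the mean squared difference between two independent draws, and keep only the pairs with one draw from each component. This gives $\Var_{\bar p}(f-h)\ge\frac14\int(f-h)^2dp$. So the second term is at most $4J^*$.

By Theorem \ref{thm:formula}, \eqref{eq:known} and Lemma \ref{lem:comp}(b), using $\rho\le\eps$,
\[
\inf\Gamma\le5\Psi_+(\hat\nu,\eps)\le C\bigl(R(\hat\nu,0)+\eps^2/n\bigr)\le C\bigl(R(Q,0)+\eps^2/n\bigr).
\]

\emph{The error of its solution.} Under an optimal coupling, $|X-\pi(X)|\le|X-Z|+D(Z)$, which has $L^2$ norm at most $11\eps$. Hence $\W(\pi_\#P,\pi_\#Q)\le22\eps$. Let $\beta=1/484$ and
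\[
p=\beta\,\pi_\#P+(\hat\nu-\beta\,\pi_\#Q).
\]
By \eqref{eq:weights} and \eqref{eq:mix}, we have $p\in\mathcal P$ and $p\ge\beta\,\pi_\#P$.

The bias of $\hat\gamma$ is $-\sum_j(p_j-w_j)a(c_j)/\beta$, whose square is at most $\Gamma(a)/\beta^2$. Also
\[
P(g^2)\le2\,\E|X-\pi(X)|^2+2\,\E\bigl(f(\pi(X))-a(\pi(X))\bigr)^2\le242\eps^2+2n\Gamma(a)/\beta .
\]
The same bound holds for $Q(g^2)$, by taking $P=Q$. Since $N\ge n$, we conclude that $\E(\hat\gamma-\gamma)^2\le C(\Gamma(a)+\eps^2/n)$. Together with the bound on $\inf\Gamma$, this proves the theorem. \hfill$\square$

\end{document}
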